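# Optimal Uniform Convergence of a Boundary Corrected Kernel Density Estimator of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li (2015) proved that the transformation and reflection estimator of Zhang, Karunamuni, and Jones (1999) has uniform error $O_p(h^2+\sqrt{\log n/(nh)})$ for bandwidths of order at least $n^{-1/5}$, and asked for a feasible version of higher order. I construct one for every order $r$. Suppose that the density is $r$ times continuously differentiable on $[0,1]$ and positive at both endpoints, and that $h$ is below an explicit threshold. I give a finite-sample bound on the uniform error with explicit dependence on $r$. For fixed $r$, the error is $O(h^r+\sqrt{\log n/(nh)})$ almost surely, simultaneously for all such $h\ge \log n/n$. Now consider the densities on $[0,1]$ with $1/2\le f\le2$ and $|f^{(k)}|\le k!L_k$, where $(L_k)$ is any log-convex sequence with $1=L_0\le L_1<\infty$. I determine the minimax uniform rate over this class, and show that the estimator attains it when $r$ and $h$ are tuned to the class. This rate has the same order as the rate on an interior interval if and only if $\liminf_k k^{-2}\log L_k>0$.

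**Keywords:** Kernel density estimation, boundary correction, reflection, uniform convergence, minimax rate, Denjoy–Carleman class.

**JEL Classification:** C13, C14

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent draws from a density $f$, which is to be estimated on a compact interval. After an affine change of scale, the interval is $[0,1]$. With kernel $K$ and bandwidth $h$, the usual estimator is

$$f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(u)=\frac1hK\Big(\frac uh\Big).\tag{1.1}$$

It is in general inconsistent at an endpoint where $f$ jumps, whether or not the support ends there.

Remedies include reflection (Schuster, 1985), boundary kernels (Müller, 1991), pseudodata (Cowling and Hall, 1996), extension of the density (Mynbaev and Martins-Filho, 2019) and local polynomials (Cattaneo, Jansson, and Ma, 2020). Zhang, Karunamuni, and Jones (1999, henceforth ZKJ) transform the data by an estimated cubic and then reflect them. Their estimator equals (1.1) away from the endpoints, and it is nonnegative whenever $K$ is.

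For a positive, twice continuously differentiable density, Li (2015, Theorem 2) showed that the ZKJ estimator has uniform error $O_p(h^2+\sqrt{\log n/(nh)})$. That theorem requires a pilot bandwidth $h_1$ with $h_1+(nh_1^3)^{-1/2}=O(h)$, which excludes $h=o(n^{-1/5})$. Li also derived conditions under which a transformation would reduce the bias to order $h^3$ or $h^4$, and left open how to make such a correction feasible.

For linear estimators, the theory at a fixed order of smoothness is well developed. The endpoints do not slow the uniform rate, and for Hölder classes even the minimax constant is known (Korostelev and Nussbaum, 1999). Less is known when the order has to grow with $n$. Lounici and Nickl (2011) obtain uniform rates for supersmooth densities on the real line, where there is no boundary. Ibragimov (2001) found the uniform rate $(\log n)/\sqrt n$ for densities analytic in a neighborhood of an interval. For piecewise polynomials of degree $r$ on cells of length $h$, Maillard (2025, Corollary 1) gives a uniform risk bound with leading stochastic term $\sqrt{r^2\log n/(nh)}$.

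This paper makes three contributions.

1. It constructs a feasible transformation and reflection estimator of every order, which answers Li's question. No secondary bandwidth is needed. For a fixed order, and a smooth density that is positive at the endpoints, convergence is almost sure and uniform in the bandwidth (Theorem 2).
2. Its leading stochastic term is $\sqrt{r(r+\log(1/h))/(nh)}$. Thus $r^2+r\log(1/h)$ replaces $r^2\log n$. This is sharp enough to give the minimax uniform rate for all the log-convex classes of Section 2.3, which range from one bounded derivative to analyticity (Theorem 3).
3. It identifies exactly which of these classes allow the interior rate on the closed interval (Theorem 4). The threshold is derivative growth $e^{ck^2}$. In particular, the endpoints slow down every estimator on every Gevrey class.

The minimax rates for finite smoothness and for analytic densities were known. To my knowledge, the general formula and the threshold are new.

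Section 2 defines the estimator and states the results, and Section 3 concludes. The Appendix contains the proofs.

## 2 Boundary-corrected estimator of arbitrary order and uniform convergence

Fix an integer $r\ge1$ and a bandwidth $0<h\le1/3$. Write $\|\cdot\|_h$ for the supremum norm on $[0,3h]$. The letter $C$ denotes absolute constants, which may change from line to line.

Let $\mathcal P$ be the closed convex cone of polynomials $p$ of degree less than $r$ such that

$$\max_{[-h,3h]}p\le3\min_{[-h,3h]}p.$$

A nonzero $p\in\mathcal P$ is positive on $[-h,3h]$. I define its transformation $g_p$ by matching mass on the two sides of the endpoint:

$$\int_{-g_p(u)}^0p(y)\,dy=\int_0^up(y)\,dy,\qquad 0\le u\le u_p.\tag{2.1}$$

Here $u_p$ is the point at which $g_p$ reaches $h$. It satisfies $u_p\le3h$, because $\int_0^{3h}p\ge\int_{-h}^0p$. Beyond $u_p$, continue $g_p$ with slope one. For $p=0$, put $g_p(u)=u$.

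Differentiating (2.1) gives $g_p'(u)=p(u)/p(-g_p(u))$. Hence $g_p$ always has slope in $[1/3,3]$. For nonzero $p$ and $d=p'(0)/p(0)$, one finds $g_p(u)=u+du^2+d^2u^3+O(u^4)$, so (2.1) extends the expansions of ZKJ and Li. It is also related to the quantile extrapolation of Cowling and Hall (1996).

For $p_1,p_2\in\mathcal P$ and $x\in[0,1]$, set

$$f_{p_1,p_2}(x)=\frac1n\sum_{i=1}^nI(0\le X_i\le1)\Big[K_h(x-X_i)+K_h\big(x+g_{p_1}(X_i)\big)+K_h\big(1-x+g_{p_2}(1-X_i)\big)\Big].\tag{2.2}$$

The *infeasible estimator* is $\tilde f=f_{T_1,T_2}$, where $T_1$ and $T_2$ are the Taylor polynomials of degree $r-1$ at zero of $f(u)$ and $f(1-u)$.

To estimate $T_1$, let $\varphi_0,\varphi_1,\dots$ be the orthonormal Legendre polynomials on $[0,3h]$, and put $H(u,v)=\sum_{k<r}\varphi_k(u)\varphi_k(v)$. Define

$$\hat q_1(u)=\frac1n\sum_{i=1}^nI(0\le X_i\le3h)H(u,X_i),\qquad \hat p_1\in\arg\min_{p\in\mathcal P}\|p-\hat q_1\|_h.\tag{2.3}$$

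Ties are broken by the smallest $L^2[0,3h]$ norm. Construct $\hat q_2$ and $\hat p_2$ in the same way from the observations $1-X_i$. The *feasible estimator* is

$$\hat f=f_{\hat p_1,\hat p_2}.$$

Under Assumption C below, $\hat f$ coincides with (1.1) on $[h,1-h]$. It is nonnegative if $K$ is, which is possible for $r\le2$. For larger $r$, taking the positive part does not increase the error.

### 2.1 Uniform convergence of the infeasible estimator

The following conditions will be used. Values and derivatives at the endpoints are one-sided, and nothing is required of $f$ outside $[0,1]$.

**Assumption A.** *The $X_i$ are independent with common density $f$, and $f\le\bar f$ on $[0,1]$.*

**Assumption B.** *On $[0,1]$, $f$ is $r$ times continuously differentiable, with $|f^{(k)}|\le k!L_k$ for $1\le k\le r$.*

**Assumption C.** *$K$ is symmetric, absolutely continuous on $\mathbb R$, and zero outside $(-1,1)$. It satisfies $\int Kq=q(0)$ for all polynomials $q$ of degree less than $r$, and*

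$$\int(1+r|u|)\,|K'(u)|\,du\le\kappa r.$$

**Assumption D.** *$\sum_{k=1}^{r-1}L_k(3h)^k\le\frac12\min(f(0),f(1))$.*

Assumption D puts $T_1$ between $f(0)/2$ and $3f(0)/2$ on $[-h,3h]$. Thus $T_1\in\mathcal P$, and likewise $T_2\in\mathcal P$. For fixed $r$, it holds for all small $h$ when $f(0)$ and $f(1)$ are positive.

Every kernel allowed by Li satisfies Assumption C with $r=2$ and some $\kappa$. The first lemma shows that $\kappa$ need not grow with the order.

**Lemma 1.** *There is an absolute constant $\kappa$ such that, for every $r\ge1$, some kernel satisfies Assumption C.*

*Proof.* See Appendix A.1. □

For $u\in[0,1]$ and $\ell>0$, let

$$\alpha(u)=\frac1n\sum_{i=1}^nI(0\le X_i\le u)-\int_0^uf,\qquad \omega(\ell)=\sup_{u,v\in[0,1],\ |u-v|\le\ell}|\alpha(u)-\alpha(v)|.$$

The next bounds hold for all transformations at once, so the transformations may depend on the sample.

**Lemma 2.** *Under Assumptions A, B and C, if no observation equals $0$ or $1$, then for all $p_1,p_2\in\mathcal P$,*

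$$\sup_{[h,1-h]}|f_{p_1,p_2}-f|\le\kappa L_rh^r+\kappa\frac rh\,\omega\Big(\frac hr\Big),\tag{2.4}$$

$$\sup_{[0,h]}|f_{p_1,p_2}-f|\le5\kappa\|p_1-f\|_h+2\kappa\frac rh\|\alpha\|_h.\tag{2.5}$$

*Proof.* See Appendix A.2. □

Replacing $X_i$ by $1-X_i$ turns every statement about the left endpoint into one about the right endpoint. I use this without further comment. Put $\Psi(y)=\sqrt{\bar fy}+y$.

**Lemma 3.** *Under Assumption A, for every $t\ge1$, with probability at least $1-Ce^{-t}$,*

$$\frac rh\,\omega\Big(\frac hr\Big)\le C\Psi\Big(\frac{r(t+\log(r/h))}{nh}\Big),\qquad \frac rh\|\alpha\|_h\le C\Psi\Big(\frac{r^2t}{nh}\Big).$$

*Proof.* See Appendix A.3. □

The error bounds are stated in terms of

$$S(t)=L_r(4h)^r+\Psi\Big(\frac{r(rt+\log(1/h))}{nh}\Big).$$

**Theorem 1.** *Under Assumptions A, B, C and D, for all $n$ and all $t\ge1$,*

$$\Pr\Big(\sup_{[0,1]}|\tilde f-f|>C\kappa S(t)\Big)\le Ce^{-t}.$$

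*Proof.* Combine Lemmas 2 and 3 with $\|T_1-f\|_h\le L_r(3h)^r$ and $\log r\le rt$. □

### 2.2 Uniform convergence of the feasible estimator

Inequality (2.5) involves the error of $p_1$ only on the side of the endpoint where there are data. Neither the derivatives of $f$ nor its extrapolation to negative arguments has to be estimated accurately. This is what allows the order to grow.

**Lemma 4.** *Under Assumptions A and B, for every $t\ge1$, with probability at least $1-Ce^{-t}$,*

$$\|\hat q_1-f\|_h\le C\Big[L_r(4h)^r+\Psi\Big(\frac{r^2t}{nh}\Big)\Big].$$

*If Assumption D also holds, the same is true of $\hat p_1$.*

*Proof.* See Appendix A.4. □

The main result follows.

**Theorem 2.** *Let Assumptions A, B and C hold.*

*(i) Under Assumption D, for all $n$ and all $t\ge1$,*

$$\Pr\Big(\sup_{[0,1]}|\hat f-f|>C\kappa S(t)\Big)\le Ce^{-t},\qquad E\sup_{[0,1]}|\hat f-f|\le C\kappa S(1).$$

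*(ii) Fix $f$, $r$ and $K$, and let $\bar h\in(0,1/3]$ satisfy Assumption D. Then, almost surely,*

$$\limsup_{n\to\infty}\ \sup_{\log n/n\le h\le\bar h}\ \frac{\sup_{[0,1]}|\hat f-f|}{h^r+\sqrt{\log n/(nh)}}<\infty.$$

*Proof.* See Appendix A.5. □

Part (ii) is uniform in the bandwidth in the sense of Einmahl and Mason (2005). It therefore covers any data-driven $h$ in the stated range.

**Remark.** Positivity at the endpoints cannot simply be dropped. If $K\ge0$ and $f(u)=2u$, then $E\hat f(0)\ge2h\int_0^1uK(u)\,du$, which is of order $h$. One extra term removes the restriction. For $x\in[0,h]$, add to $\hat f(x)$ the quantity

$$\hat q_1(x)-\int_0^{3h}\big[K_h(x-u)+K_h(x+g_{\hat p_1}(u))\big]\hat q_1(u)\,du,\tag{2.6}$$

and do the same at the right endpoint. This term is zero when $\hat q_1\in\mathcal P$. Appendix A.5 shows that the modified estimator satisfies Theorem 2 without Assumption D.

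The same tools also strengthen Li's theorem for the original estimator. That estimator is (2.2) with $g_{p_1}(u)$ replaced by $u+\hat du^2+A\hat d^2u^3$, where $A>1/3$ and $\hat d=h_1^{-1}\log(v_1/v_0)$, and similarly at the right endpoint. Here $v_1$ is $n^{-2}$ plus the estimate (1.1) at the point $h_1$ with bandwidth $h_1$. The quantity $v_0$ is the larger of $n^{-2}$ and the estimate (1.1) at zero, computed with a kernel $K_0$ and a bandwidth proportional to $h_1$. The kernel $K_0$ is supported on $[-1,0]$, has integral one and has first moment zero.

**Proposition 1.** *Let Assumptions A, B and C hold with $r=2$. Suppose that $f$ is positive on $[0,1]$, $K$ is twice continuously differentiable, and $K_0$ has bounded variation. If $h\to0$, $nh/\log n\to\infty$ and $h_1\asymp h$, then Li's estimator has uniform error $O(h^2+\sqrt{\log n/(nh)})$ almost surely.*

*Proof.* See Appendix A.6. □

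### 2.3 Optimality and the cost of the boundary

Let $L=(L_k)_{k\ge0}$ take values in $[1,\infty]$, with $L_0=1$, $L_1<\infty$ and $k\mapsto\log L_k$ convex. Then $L_k^{1/k}$ is nondecreasing. Let $\mathcal F(L)$ consist of the densities supported on $[0,1]$ such that, on that interval, $1/2\le f\le2$ and

$$f\in C^k[0,1],\quad |f^{(k)}|\le k!L_k\qquad\text{for every }k\ge1\text{ with }L_k<\infty.$$

These are balls in Denjoy–Carleman classes, with finite smoothness included through infinite values of $L_k$. For an interval $J\subseteq[0,1]$, the minimax risk is

$$R_n(J)=\inf_{\check f}\sup_{f\in\mathcal F(L)}E\sup_J|\check f-f|,$$

where the infimum is over all estimators.

For $0<\varepsilon\le1$, define

$$\mu_k(\varepsilon)=k\Big(\frac{L_k}\varepsilon\Big)^{1/k},\qquad\lambda(\varepsilon)=\min_{k\ge1}\mu_k(\varepsilon),\qquad\Lambda(\varepsilon)=\min_{k\ge1}k\mu_k(\varepsilon).$$

We have $\mu_k\ge\max(k,e\log(1/\varepsilon))$. Hence both minima are attained, are continuous and decreasing in $\varepsilon$, and tend to infinity as $\varepsilon\to0$. For large $n$, the equations

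$$n\delta_n^2=\lambda(\delta_n)\log\lambda(\delta_n),\qquad n\beta_n^2=\Lambda(\beta_n)\tag{2.7}$$

therefore have unique solutions in $(0,1)$, and these tend to zero.

The first equation describes the interior and the second an endpoint. The two minima may occur at different orders, but a single order is nearly optimal for both.

**Lemma 5.** *For every $\varepsilon\le1/e$, there is an $r\ge1$ such that $\mu_r(r+\log\mu_r)\le3\Lambda+6\lambda\log\lambda$, with all quantities evaluated at $\varepsilon$.*

*Proof.* See Appendix A.7. □

**Theorem 3.** *There is an absolute constant $C$ such that, for every $L$ as above and all sufficiently large $n$,*

$$C^{-1}\max(\delta_n,\beta_n)\le R_n([0,1])\le C\max(\delta_n,\beta_n).$$

*The upper bound is attained by $\hat f$, with the kernel of Lemma 1 and with $r$ and $h$ depending only on $n$ and $L$. For each fixed compact interval $J\subset(0,1)$ of positive length, $R_n(J)\asymp\delta_n$.*

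*Proof.* See Appendix A.8. □

**Theorem 4.** *For $L$ and $J$ as in Theorem 3, $R_n([0,1])=O(R_n(J))$ if and only if*

$$\liminf_{k\to\infty}\frac{\log L_k}{k^2}>0.\tag{2.8}$$

*Proof.* See Appendix A.9. □

Two examples illustrate the rates. If $L_k$ is finite exactly for $k\le r$, then $\lambda\asymp\Lambda\asymp\varepsilon^{-1/r}$. For the Gevrey sequence $L_k=k!^{\sigma-1}$ with $\sigma\ge1$, we have $\mu_k\asymp k^\sigma\varepsilon^{-1/k}$, so $\lambda\asymp\log^\sigma(1/\varepsilon)$ and $\Lambda\asymp\log^{\sigma+1}(1/\varepsilon)$. Solving (2.7) gives the following.

| Smoothness | Interior interval | Whole interval |
|---|---|---|
| $r$ derivatives | $(\log n/n)^{r/(2r+1)}$ | $(\log n/n)^{r/(2r+1)}$ |
| Gevrey of order $\sigma$ | $\sqrt{(\log n)^\sigma\log\log n/n}$ | $\sqrt{(\log n)^{\sigma+1}/n}$ |

The case $\sigma=1$ agrees with Ibragimov's rate. Between the two rows lie the sequences $L_k=\exp(k^\gamma)$ with $\gamma>1$. For these, the interior rate extends to the whole interval exactly when $\gamma\ge2$.

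## 3 Conclusion

Defining the ZKJ transformation by mass matching gives a feasible boundary correction of any order. Over each log-convex class of Section 2.3, a suitable order and bandwidth make it minimax in the uniform norm, up to an absolute constant.

Li found that, with two derivatives, boundary correction recovers the interior rate on the closed interval. Theorem 4 shows how far this extends. The endpoints contribute $r^2/(nh)$ to the squared error bound, and the interior contributes $r\log(r/h)/(nh)$. When (2.8) fails, no estimator can keep the endpoint error within a constant multiple of the interior rate.

The optimal choice of $(r,h)$ uses $L$. I have not shown that the rate of Theorem 3 can be reached without knowing $L$, and I have not determined exact constants.

## A Proofs

I use Bernstein's inequality in the following form. If $Y_1,\dots,Y_n$ are i.i.d. with $|Y_i|\le M$ and $EY_i^2\le v$, then with probability at least $1-2e^{-t}$ their average is within $\sqrt{2vt/n}+2Mt/n$ of its mean.

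### A.1 Proof of Lemma 1

The construction transfers a smooth de la Vallée Poussin kernel from the circle to an interval. Fix a smooth even function $\chi$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. With $N=r+1$, let

$$V(\theta)=\frac1{2\pi}\sum_{k\in\mathbb Z}\chi(k/N)e^{ik\theta}.$$

Integrating a trigonometric polynomial of degree at most $N$ against $V$ over a period gives its value at zero.

By Poisson summation, $V(\theta)=\sum_{m\in\mathbb Z}N\check\chi(N(\theta+2\pi m))$, where the inverse Fourier transform $\check\chi$ is a Schwartz function. Since $|\sin\theta|\le|\theta+2\pi m|$ for every $m$,

$$\int_{-\pi}^{\pi}(1+N|\sin\theta|)(|V|+|V'|)\,d\theta\le\int_{\mathbb R}(1+|y|)\big(|\check\chi(y)|+N|\check\chi'(y)|\big)\,dy\le CN.\tag{A.1}$$

Define $K(\sin\theta)=\cos\theta\,[V(\theta)+V(\pi-\theta)]$ for $|\theta|\le\pi/2$, and $K=0$ outside $[-1,1]$. This function is even, continuous on $\mathbb R$, and smooth on $(-1,1)$. For a polynomial $q$ of degree less than $r$,

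$$\int Kq=\int_{-\pi/2}^{3\pi/2}q(\sin\theta)\cos^2\theta\,V(\theta)\,d\theta=q(0).$$

The substitution $u=\sin\theta$ bounds $\int(1+r|u|)|K'(u)|\,du$ by the left side of (A.1), and hence by $Cr$. In particular $K'$ is integrable, so $K$ is absolutely continuous. □

### A.2 Proof of Lemma 2

Assumption C gives $\int|K'|\le\kappa r$ and $1\le\int|K|\le\int|uK'(u)|\,du\le\kappa$.

For $x\in[h,1-h]$, both reflected terms in (2.2) vanish. By Taylor's formula and the moment conditions, the bias is at most $\kappa L_rh^r$. Integration by parts and $\int K'=0$ give

$$\Big|\int K_h(x-u)\,d\alpha(u)\Big|=\frac1h\Big|\int_{-1}^1K'(v)\,[\alpha(x-hv)-\alpha(x)]\,dv\Big|.$$

The bracket is at most $(1+r|v|)\,\omega(h/r)$ in absolute value. This proves (2.4).

Now let $x\in[0,h]$, where the third term of (2.2) vanishes. Write $p=p_1$ and

$$\Phi_x(u)=K_h(x-u)+K_h(x+g_p(u)).$$

Because $g_p(0)=0$ and $g_p$ has slope in $[1/3,3]$, the function $\Phi_x$ is absolutely continuous and vanishes for $u\ge3h$. Moreover,

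$$\int_0^{3h}|\Phi_x|\le4\kappa,\qquad\int_0^{3h}|\Phi_x'|\le\frac{2\kappa r}h.\tag{A.2}$$

Suppose that $p\ne0$. The second term of $\Phi_x$ is zero for $u\ge u_p$. On $[0,u_p]$, substitute $y=-g_p(u)$, for which (2.1) gives $p(u)\,du=-p(y)\,dy$. Then

$$\int_0^{3h}\Phi_xp=\int_{-h}^{3h}K_h(x-y)p(y)\,dy=p(x),\tag{A.3}$$

because $[x-h,x+h]\subseteq[-h,3h]$. The identity is trivial for $p=0$. It follows that

$$f_{p_1,p_2}(x)-f(x)=(p-f)(x)+\int_0^{3h}\Phi_x(f-p)+\int_0^{3h}\Phi_x\,d\alpha.\tag{A.4}$$

Since $\alpha(0)=0$ and $\Phi_x(3h)=0$, the last integral equals $-\int_0^{3h}\alpha\Phi_x'$. Now (2.5) follows from (A.2). □

### A.3 Proof of Lemma 3

Oscillation bounds of this type, and their use for density estimators, go back to Stute (1982).

Let $[a,b]\subseteq[0,1]$ have length at most $\ell$ and probability $w\le\bar f\ell$. We may assume $w>0$. Let $N$ be the number of observations in $[a,b]$, let $G$ be their conditional distribution function, and let $G_N$ be their empirical distribution function. Almost surely, for $u\in[a,b]$,

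$$\alpha(u)-\alpha(a)=\frac Nn\big(G_N(u)-G(u)\big)+\Big(\frac Nn-w\Big)G(u),$$

where the first term is zero if $N=0$.

Conditionally on $N\ge1$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\sup|G_N-G|\le\sqrt{t/(2N)}$ with probability at least $1-2e^{-t}$. Bernstein's inequality gives $|N-nw|\le\sqrt{2nwt}+2t$ with probability at least $1-2e^{-t}$, and then $N\le C(nw+t)$. Hence, with probability at least $1-4e^{-t}$,

$$\sup_{u\in[a,b]}|\alpha(u)-\alpha(a)|\le C\Big(\sqrt{\frac{wt}n}+\frac tn\Big)\le C\ell\,\Psi\Big(\frac t{n\ell}\Big).\tag{A.5}$$

Taking $[a,b]=[0,3h]$ and using $r\Psi(y)\le\Psi(r^2y)$ proves the second assertion.

For $\ell\le1$, divide $[0,1]$ into at most $2/\ell$ consecutive intervals of length $\ell$, the last possibly shorter. Two points at distance at most $\ell$ lie in the same or adjacent intervals. Apply (A.5) to each interval with $t+\log(1/\ell)$ in place of $t$. With probability at least $1-8e^{-t}$,

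$$\frac{\omega(\ell)}\ell\le C\Psi\Big(\frac{t+\log(1/\ell)}{n\ell}\Big).\tag{A.6}$$

The choice $\ell=h/r$ gives the first assertion. □

### A.4 Proof of Lemma 4

The variance is controlled by $H(u,u)$, the reciprocal of the Christoffel function. Bertin and Klutchnikoff (2026) use this device for pointwise risk. Here its decay away from the ends of $[0,3h]$ is used to take the supremum without a logarithmic loss.

The classical Legendre polynomials satisfy $|P_k|\le1$ on $[-1,1]$. For $k\ge1$ and $0<\theta<\pi$, they also satisfy $P_k(\cos\theta)^2\le2/(\pi k\sin\theta)$ (Szegő, 1975, Theorem 7.3.3). Put $u(\theta)=\frac{3h}2(1+\cos\theta)$, so that $\varphi_k(u(\theta))^2=(2k+1)P_k(\cos\theta)^2/(3h)$. Then

$$H(u(\theta),u(\theta))\le\frac1{3h}\min\Big(r^2,\frac{2r}{\sin\theta}\Big).\tag{A.7}$$

*Stochastic part.* Let $Z=\hat q_1-E\hat q_1$. For $0\le j\le2r$, set $u_j=u(j\pi/(2r))$ and $m_j=1+\min(j,2r-j)$.

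The function $Z(u(\theta))$ is a trigonometric polynomial of degree less than $r$. By Bernstein's inequality for such polynomials, its derivative is bounded by $r\|Z\|_h$. Every $\theta\in[0,\pi]$ is within $\pi/(4r)$ of a node, so

$$\|Z\|_h\le(1-\pi/4)^{-1}\max_j|Z(u_j)|.$$

Since $\sin(j\pi/(2r))\ge(m_j-1)/r$, inequality (A.7) gives $H(u_j,u_j)\le r^2/(hm_j)$. Let $Y_i=I(0\le X_i\le3h)H(u_j,X_i)$. Orthonormality and the Cauchy–Schwarz inequality yield

$$EY_i^2\le\frac{\bar fr^2}{hm_j},\qquad|Y_i|\le\frac{r^2}{h\sqrt{m_j}}.$$

Apply Bernstein's probability inequality with $t_j=t+2\log m_j$, noting that $t_j\le Ct\sqrt{m_j}$. This gives $|Z(u_j)|\le C\Psi(r^2t/(nh))$ outside an event of probability at most $2e^{-t}m_j^{-2}$. These probabilities sum to at most $7e^{-t}$. Hence, with probability at least $1-7e^{-t}$,

$$\|Z\|_h\le C\Psi\Big(\frac{r^2t}{nh}\Big).\tag{A.8}$$

*Bias and projection onto the cone.* Put $\Delta=L_r(3h)^r$, so that $\|f-T_1\|_h\le\Delta$. The kernel $H$ reproduces $T_1$, and

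$$\int_0^{3h}|H(u,v)|\,dv\le\sqrt{3hH(u,u)}\le r.$$

Therefore $\|\hat q_1-T_1\|_h\le r\Delta+\|Z\|_h$. Under Assumption D we have $T_1\in\mathcal P$, so $\|\hat p_1-\hat q_1\|_h\le\|T_1-\hat q_1\|_h$. Thus

$$\|\hat q_1-f\|_h\le(r+1)\Delta+\|Z\|_h,\qquad\|\hat p_1-f\|_h\le(2r+1)\Delta+2\|Z\|_h,\tag{A.9}$$

and only the second inequality uses Assumption D. The lemma follows from (A.8), (A.9) and $(2r+1)3^r\le C4^r$. □

### A.5 Proof of Theorem 2

*Part (i).* Apply Lemma 2 with $(p_1,p_2)=(\hat p_1,\hat p_2)$, and bound its right sides by Lemmas 3 and 4. Since $\log r\le rt$, this gives the probability bound. Since $S(t)\le tS(1)$, integrating over $t$ gives the bound on the expectation.

*Part (ii).* Write $C_*$ for constants that depend only on $f$, $r$ and $K$. We have $Z(u)=\int_0^{3h}H(u,v)\,d\alpha(v)$. By scaling, the supremum and the total variation of $H(u,\cdot)$ on $[0,3h]$ are at most $C_*/h$. Integration by parts therefore gives $\|Z\|_h\le C_*\|\alpha\|_h/h$.

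Also $\|\alpha\|_h\le3\omega(h)$ and $\omega(h/r)\le\omega(h)$. Lemma 2 and (A.9) now show that, almost surely, for all $n$ and all $h\le\bar h$,

$$\sup_{[0,1]}|\hat f-f|\le C_*\Big(h^r+\frac{\omega(h)}h\Big).$$

Apply (A.6) with $t=3\log n$ to every dyadic $\ell\in[1/n,1]$. The total failure probability is $O(n^{-3}\log n)$, which is summable. By the Borel–Cantelli lemma and the monotonicity of $\omega$, almost surely for all large $n$,

$$\frac{\omega(\ell)}\ell\le C_*\sqrt{\frac{\log n}{n\ell}}\qquad\text{for all }\ell\in[\log n/n,1].\tag{A.10}$$

This proves part (ii).

*The modified estimator.* If $\hat q_1\in\mathcal P$, then $\hat p_1=\hat q_1$ and (2.6) vanishes by (A.3). In general, the error on $[0,h]$ after adding (2.6) is

$$(\hat q_1-f)(x)+\int_0^{3h}\Phi_x(f-\hat q_1)+\int_0^{3h}\Phi_x\,d\alpha,$$

where $\Phi_x$ is built from $\hat p_1$. So (2.5) holds with $\hat q_1$ in place of $p_1$ on the right. The arguments above then need only the first inequality in (A.9), which does not use Assumption D. □

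### A.6 Proof of Proposition 1

Put $e_n=h^2+\sqrt{\log n/(nh)}$, which tends to zero, and let $d=f'(0)/f(0)$. All bounds below hold almost surely.

Taylor's formula, integration by parts and (A.10) give $v_1-f(h_1)=O(e_n)$ and $v_0-f(0)=O(e_n)$. Since $f$ is positive and $\log f(h_1)-\log f(0)=h_1d+O(h_1^2)$, it follows that

$$h|\hat d-d|=O(e_n),\qquad h^2|\hat d^2-d^2|=O(e_n).$$

For every real $z$, the function $u+zu^2+Az^2u^3$ is increasing and is at least $u/4$ for $u\ge0$. Thus only observations in $[0,4h]$ contribute to the left reflected term. By (A.10), they make up a fraction $O(h)$ of the sample.

On $[0,4h]$, the transformations with $z=\hat d$ and $z=d$ differ by $O(he_n)$. The Lipschitz constant of $K_h$ is $O(h^{-2})$. Hence replacing $\hat d$ by $d$ changes the estimator by $O(e_n)$, uniformly in $x$. The right endpoint is handled in the same way.

Under the present assumptions, the estimator built from the true values of $d$ has bias $O(h^2)$ uniformly on $[0,1]$ (Li, 2015, Lemma 1). Its stochastic part is $O(\omega(h)/h)$ by the integrations by parts in Appendix A.2, carried out on $[0,4h]$ at the endpoint. The variation bound used there needs only that the transformation is increasing. By (A.10), this part is also $O(e_n)$. □

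### A.7 Proof of Lemma 5

Choose $m$ and $j$ with $\mu_m=\lambda$ and $j\mu_j=\Lambda$. From $j\mu_j\le m\mu_m\le m\mu_j$ we get $j\le m$. Since $m\le\mu_m$, we also have $\mu_j\le m\lambda\le\lambda^2$. Let $k=\lceil\log\lambda\rceil$. As $\lambda\ge e$, we have $1\le k\le2\log\lambda$.

If $k\ge m$, take $r=m$. Then $\mu_r(r+\log\mu_r)\le3\lambda\log\lambda$.

If $k\le j$, take $r=j$. Then $\log\mu_j\le2k\le2j$, so $\mu_r(r+\log\mu_r)\le3\Lambda$.

If $j<k<m$, take $r=k$ and write $k=\theta j+(1-\theta)m$ with $0<\theta<1$. The function

$$i\mapsto i\log\mu_i=i\log i+\log L_i+\log(1/\varepsilon)$$

is convex. With $w=\theta j/k$, convexity and the inequality of arithmetic and geometric means give

$$\mu_k\le\mu_j^{w}\mu_m^{1-w}\le w\mu_j+(1-w)\mu_m.$$

The first inequality yields $\log\mu_k\le2\log\lambda\le2k$. The second yields $k\mu_k\le\Lambda+k\lambda$. Therefore $\mu_k(k+\log\mu_k)\le3\Lambda+6\lambda\log\lambda$. □

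### A.8 Proof of Theorem 3

*Upper bound on $[0,1]$.* Let $\varepsilon=\max(\delta_n,\beta_n)$, which is at most $1/e$ for large $n$. By monotonicity, $\Lambda(\varepsilon)$ and $\lambda(\varepsilon)\log\lambda(\varepsilon)$ are both at most $n\varepsilon^2$. Take $r$ from Lemma 5, the kernel from Lemma 1, and

$$h=\frac1{15}\Big(\frac\varepsilon{L_r}\Big)^{1/r}=\frac r{15\mu_r}.$$

For $k\le r$ we have $L_k^{1/k}\le L_r^{1/r}$, so $L_k(3h)^k\le5^{-k}$. These terms sum to at most $1/4$, and Assumption D holds throughout $\mathcal F(L)$. Also $L_r(4h)^r\le\varepsilon$, and

$$\frac{r(r+\log(1/h))}{nh}\le\frac{C\mu_r(r+\log\mu_r)}n\le C\varepsilon^2.$$

Theorem 2(i) bounds the risk by $C\varepsilon$.

*Upper bound on an interior interval.* Let $\rho$ be the smaller of $1/3$ and the distance from $J$ to $\{0,1\}$. Put $\lambda=\lambda(\delta_n)$, choose $r$ with $\mu_r(\delta_n)=\lambda$, and take $h=\rho r/\lambda$. Then $J\subseteq[h,1-h]$ and $L_rh^r\le\delta_n$. By (2.4) and Lemma 3, integrated over $t$, the risk on $J$ is at most

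$$C\delta_n+C\Psi\Big(\frac{\lambda(1+\log(\lambda/\rho))}{\rho n}\Big)=O(\delta_n).$$

*Preparations for the lower bounds.* I use the standard reductions to testing (Tsybakov, 2009, Chapter 2). Let

$$s(x)=\int_{-1}^1(1-|v|)\cos(vx)\,dv=\Big(\frac{\sin(x/2)}{x/2}\Big)^2.$$

This function satisfies $s(0)=1$, $0\le s(x)\le\min(1,4/x^2)$, $\int s=2\pi$ and $|s^{(k)}|\le1$ for all $k$. It vanishes at the nonzero multiples of $2\pi$.

Put $c=1/20$. For a function $\psi:[0,1]\to[0,1]$ and $0<\varepsilon\le1$, consider

$$f_{\varepsilon,\psi}=1+c\varepsilon\Big(\psi-\int_0^1\psi\Big).$$

This is a density with values in $[1/2,2]$. Since $\int f\log f\le\int(f-1)^2$ for any density on $[0,1]$, the Kullback–Leibler divergence of its $n$-fold product from the uniform law is at most

$$nc^2\varepsilon^2\int_0^1\psi^2.\tag{A.11}$$

*Lower bound of order $\delta_n$.* Here $J$ is any compact subinterval of $[0,1]$ of positive length. Let $\lambda=\lambda(\delta_n)$ and $\nu=\lambda/e$. By the definition of $\lambda$,

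$$\delta_n\nu^k\le(k/e)^kL_k\le k!L_k\qquad(k\ge1).$$

Choose $N\ge|J|\nu/(2\pi)$ points $x_1,\dots,x_N\in J$ with spacing $2\pi/\nu$. Put $\psi_j(x)=s(\nu(x-x_j))$ and $f_j=f_{\delta_n,\psi_j}$. Then $f_j\in\mathcal F(L)$ and $\int_0^1\psi_j^2\le\int_0^1\psi_j\le2\pi/\nu$.

For large $n$ we have $2\pi/\nu\le1/2$, $N\ge16$ and $\log N\ge\frac12\log\lambda$. Hence $f_j(x_j)-f_l(x_j)\ge c\delta_n/2$ whenever $l\ne j$. By (2.7), the bound (A.11) is at most $2\pi ec^2\log\lambda$.

Fano's inequality shows that every test between the $f_j$ has average error probability at least

$$1-\frac{2\pi ec^2\log\lambda+\log2}{\log N}\ge\frac12.$$

Consequently $R_n(J)\ge c\delta_n/8$.

*Lower bound of order $\beta_n$.* For $k\ge1$ and $y\ge0$,

$$\frac{d^k}{dy^k}\cos\sqrt y=\frac{2(-1)^k}{4^k(k-1)!}\int_0^1(1-w^2)^{k-1}\cos(w\sqrt y)\,dw.$$

The case $k=1$ is immediate. For the induction step, an integration by parts shows that the derivative of the integral is $-(4k)^{-1}\int_0^1(1-w^2)^k\cos(w\sqrt y)\,dw$.

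The $k$th derivative of $\cos\sqrt y$ is therefore at most $1/k!$ in absolute value on $[0,\infty)$. By the integral formula for $s$, the same holds for $s(\sqrt y)$.

Now let $\nu=\Lambda(\beta_n)/e^2$ and $\psi(x)=s(\sqrt{\nu x})$. By the definition of $\Lambda$,

$$\beta_n|\psi^{(k)}|\le\frac{\beta_n\nu^k}{k!}\le\frac{(k/e)^{2k}L_k}{k!}\le k!L_k.$$

Thus $f_*=f_{\beta_n,\psi}$ belongs to $\mathcal F(L)$, as does the uniform density. Moreover,

$$\int_0^1\psi^2\le\frac1\nu\int_0^\infty\min(1,16/y^2)\,dy=\frac8\nu.$$

For large $n$ this gives $\int_0^1\psi\le1/2$, so $f_*(0)-1\ge c\beta_n/2$.

By (2.7), the bound (A.11) is at most $8e^2c^2<1/2$. Pinsker's inequality then bounds the total variation distance between the two sample laws by $1/2$. The two risks of any estimator at $x=0$ therefore sum to at least $c\beta_n/4$. Hence $R_n([0,1])\ge c\beta_n/8$. □

### A.9 Proof of Theorem 4

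By Theorem 3, it suffices to show that (2.8) is equivalent to $\beta_n=O(\delta_n)$.

*Sufficiency.* Under (2.8), there is an $M\ge1$ such that $k\le M\max(1,k^{-1}\log L_k)$ for all $k\ge1$. For $\varepsilon\le1/e$, choose $m$ with $\mu_m=\lambda$. Since $\log\mu_m\ge\max(1,m^{-1}\log L_m)$,

$$\Lambda\le m\lambda\le M\lambda\log\lambda.$$

For large $n$, it follows that $\Lambda(\sqrt M\delta_n)\le\Lambda(\delta_n)\le n(\sqrt M\delta_n)^2$. Therefore $\beta_n\le\sqrt M\delta_n$.

*Necessity.* Suppose that (2.8) fails. Fix $M\ge2$ and put $\eta=1/(18M)$. There are arbitrarily large $k$ with $\log L_k\le\eta k^2$. For such a $k$, let $\varepsilon=e^{-\eta k^2}$, and evaluate $\lambda$, $\Lambda$ and the $\mu_j$ at $\varepsilon$. If $k$ is large enough, then

$$1\le\log\lambda\le\log\mu_k\le\log k+2\eta k\le3\eta k,\qquad\lambda\ge M\log\lambda.$$

If $j\ge M\log\lambda$, then $j\mu_j\ge M\lambda\log\lambda$. If $j<M\log\lambda$, then $j<k/6$, and so

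$$\log\mu_j\ge\frac{\eta k^2}j\ge6\eta k\ge2\log\lambda.$$

In this case too, $j\mu_j\ge\lambda^2\ge M\lambda\log\lambda$. Hence $\Lambda\ge M\lambda\log\lambda$.

Take $n=\lfloor\Lambda/\varepsilon^2\rfloor$, which tends to infinity with $k$. Then $\Lambda/2\le n\varepsilon^2\le\Lambda$, so $\beta_n\ge\varepsilon$. Put $D=(M/2)^{1/4}\ge1$. The definition of $\mu_j$ gives $\lambda(\varepsilon/D)\le D\lambda$, and therefore

$$\lambda(\varepsilon/D)\log\lambda(\varepsilon/D)\le D^2\lambda\log\lambda\le\frac{2D^2n\varepsilon^2}M=n\Big(\frac\varepsilon D\Big)^2.$$

Thus $\delta_n\le\varepsilon/D$, and $\limsup_n\beta_n/\delta_n\ge(M/2)^{1/4}$. Since $M$ is arbitrary, the ratio $\beta_n/\delta_n$ is unbounded. □
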